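# The expected number of singularities in embedding methods for monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding method solves a variational inequality by tracing a path of solutions, and it has to change its system of equations at the singular points of this path. We bound the expected number of these points for an arbitrary monotone $C^1$ operator on $\mathbb R^n$ and concave $C^2$ constraints with gradients of norm at most one. The constraints are shifted by Gaussian noise of size $\sigma$, and the operator by Gaussian noise whose size enters only logarithmically. Let $R$ bound the distance from the starting point and, if the embedding moves the constraints, the square root of the sum of the multipliers. Put $d=\min\{n,R^2/\sigma^2\}$. Up to logarithmic factors, the standard embedding then has at most $dR/\sigma$ singular points in expectation, and at most $\sqrt d\,R/\sigma$ if the constraints are affine. For small noise both orders are attained. We also give a polynomial bound for one-parametric problems with positive definite Jacobian, Lipschitz dependence on the parameter, and bounded solutions and multipliers.

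**Keywords:** genericity; monotone operator; one-parametric embedding; smoothed analysis; variational inequality problem

**AMS Subject Classifications:** 49J40; 65K15; 90C31; 68Q25

## 1. Introduction

Consider the variational inequality problem (VIP)

$$\text{find } y\in Y \text{ with } \Phi(y)^T(z-y)\ge 0\ \ \forall z\in Y,\qquad Y=\{y\in\mathbb R^n\mid g_j(y)\ge0,\ j\in J\},\tag{1}$$

where $J=\{1,\dots,s\}$, the operator $\Phi$ is monotone and the $g_j$ are concave. Affine equations are assumed to have been eliminated. This class contains convex programs, monotone complementarity problems and many equilibrium models (see e.g. [2]).

Bouza Allende and Still [1] proposed to solve (1) by following, from $t=0$ to $t=1$, the solutions of the problems with data

$$t\Phi(y)+(1-t)(y-y_0),\qquad tg_j(y)+\theta(1-t)\ge0,\quad j\in J.\tag{2}$$

The choice $\theta=1$ is their standard embedding. They use $\theta=0$ for complementarity and box-constrained problems. Building on Jongen, Jonker and Twilt [3] and Gómez [4], they show that for generic data and $0<t<1$ the singular points are isolated and of four known types. They expect the method to behave well on monotone problems with convex feasible sets. Genericity, however, gives no information on the number of singular points that an algorithm has to pass.

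In the worst case this number is exponential already for parametric linear and quadratic programs [5–7]. For constant $\Phi$, affine constraints and $\theta=0$, the path is the projection of a ray onto a polyhedron, and the general bound in [8] is $O(2^s)$.

Smoothed analysis [9] replaces the worst case by the expectation under a small random perturbation. For the simplex method, Bach and Huiberts [10] obtain $O(\sigma^{-1/2}n^{11/4}\log^{7/4}s)$ pivots when all constraint data are perturbed. Random right-hand sides are used in [11,12], and Li and Singer [13] give a polynomial bound for the Lasso path. These results concern piecewise linear paths. With non-linear data, the same active set can return arbitrarily often.

In this paper we determine the corresponding order of magnitude for (2) with non-linear data. The constraints are normalized to have gradients of norm at most one and are shifted by independent Gaussian variables with standard deviation $\sigma$. The operator is shifted by a Gaussian vector, which may be much smaller. We count singular points whose multipliers $\mu$ satisfy $\|y-y_0\|^2+2\theta\|\mu\|_1\le R^2$. If the end point satisfies this inequality, so does the whole path. Up to logarithmic factors, the largest possible expected number is as follows (Theorems 2 and 3).

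| constraints | $\sigma\le R/\sqrt n$ | $R/\sqrt n\le\sigma\ll R$ |
|---|---|---|
| concave | $nR/\sigma$ | $(R/\sigma)^3$ |
| affine | $\sqrt n\,R/\sigma$ | $(R/\sigma)^2$ |

No Lipschitz constant of $\Phi$, modulus of strong monotonicity or bound on the curvature of the constraints occurs. The number of constraints enters only logarithmically, and in the last column so does the dimension. The lower bounds show that the exponent $1/2$ of $1/\sigma$ known for linear programs cannot be reached with non-linear operators.

The proof starts from a formula of Rice type (cf. [14]), which reduces the count to the length of the path and the behaviour of the nearly active constraints. Comparing the length of a path with the size of the noise is familiar from [9,11], and deleting data to gain independence is used in [13]. The main new step is Proposition 6. It shows that, up to logarithms, only $(R/\sigma)^2$ constraints are active or nearly active, even if they are non-linear. This should be compared with the classical bound $n$ on the number of support constraints of a convex program [16].

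Section 2 collects basic inequalities. Section 3 treats general one-parametric problems and proves a polynomial bound for them. Section 4 contains the upper and lower bounds for the embeddings (2).

## 2. Preliminaries on monotone VIP

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\varphi,F$ for the standard normal density and distribution function. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Consider a VIP with a monotone $C^1$ operator $\Psi$ and concave $C^2$ constraints $G_j\ge0$. Let $J_0(y)=\{j\mid G_j(y)=0\}$. A *KKT pair* $(y,\mu)$ satisfies

$$\Psi(y)=\sum_j\mu_j\nabla G_j(y),\qquad \mu\ge0,\quad G(y)\ge0,\quad \mu^TG(y)=0 .$$

By concavity,

$$\Psi(y)^T(z-y)\ge\sum_j\mu_jG_j(z)\qquad\forall z\in\mathbb R^n,\tag{3}$$

so $y$ is a solution. Conversely, every solution has multipliers if there is a Slater point. A strictly monotone problem has at most one solution, and a strongly monotone problem with non-empty feasible set has exactly one [2].

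**Definition 1** (cf. [1,4]) A solution $y$ with multiplier $\mu$ is *non-degenerate*, or of Type 1, if

- the gradients $\nabla G_j(y)$, $j\in J_0(y)$, are linearly independent;
- $\mu_j>0$ for all $j\in J_0(y)$;
- the matrix $D\Psi-\sum_j\mu_jD^2G_j$, reduced to the orthogonal complement of these gradients, is non-singular.

Otherwise the solution is *singular*.

If $D\Psi$ is positive definite (not necessarily symmetric), the third condition holds automatically.

**Proposition 1** *For $i=1,2$ let $(y^i,\mu^i)$ be a KKT pair for the operator $\Psi^i$ and the constraints $G+b^i\ge0$, where $b^i\in\mathbb R^s$. Then*

$$(\Psi^1(y^1)-\Psi^2(y^2))^T(y^1-y^2)+(b^1-b^2)^T(\mu^1-\mu^2)\le0 .$$

*Proof* By (3) and $G(y^2)\ge-b^2$ we have $\Psi^1(y^1)^T(y^2-y^1)\ge(b^1-b^2)^T\mu^1$. Add the inequality with the indices exchanged. □

## 3. Parametric VIP with random data

Let $\mathcal T$ be an open interval, and let $\Psi\in C^1$ and $G_j\in C^2$ be defined on $\mathbb R^n\times\mathcal T$. We assume that $D_y\Psi$ is positive definite and that each $G_j$ is concave in $y$. Let $\omega=(\zeta,\xi)$ be standard Gaussian in $\mathbb R^n\times\mathbb R^s$ and let $\rho,\sigma>0$. The problem VIP$(t)$ has the data

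$$\tilde\Psi=\Psi+\rho\zeta,\qquad \tilde G_j=G_j+\sigma\xi_j\ge0 .$$

By the implicit function theorem, the pairs $(t,\omega)$ for which VIP$(t)$ has a non-degenerate solution form an open set. On this set $(y,\mu)$ is $C^1$ and $J_0$ is locally constant. Differentiating the KKT equations with respect to $t$ and to $\omega$ gives

$$\dot y=D_\omega y\cdot\Big(\rho^{-1}\big(\partial_t\Psi-\sum_j\mu_j\partial_t\nabla_yG_j\big),\ \sigma^{-1}\partial_tG\Big).\tag{4}$$

For fixed $t$, Proposition 1 shows that

$$\omega\mapsto-(\rho y,\sigma\mu)\quad\text{is a monotone map.}\tag{5}$$

Fix a continuous function of $(y,\|\mu\|_1)$ which is non-decreasing in its last argument. We call a KKT pair *admissible* if the value of this function is at most one. We use the following notation.

- $N$ is the number of $t\in\mathcal T$ at which there is an admissible KKT pair with singular $y$.
- $\mathcal D_t$ is the event that VIP$(t)$ has an admissible KKT pair with non-degenerate $y$.
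- On $\mathcal D_t$, the set of *nearly active* constraints is $J_w=\{j\mid 0<\tilde G_j(y,t)\le\sigma w\}$.

**Proposition 2** *For $0<w\le1/2$,*

$$\mathbb E N\le\frac5\sigma\int_{\mathcal T}\mathbb E\Big[1_{\mathcal D_t}\big(w^{-1}+\|\xi\|_\infty\big)\sum_{j\in J_w}\Big|\frac{d}{dt}G_j(y(t),t)\Big|\Big]\,dt .\tag{6}$$

*Moreover, almost surely no KKT pair with linearly independent active gradients has two active constraints with zero multiplier.*

*Proof* For $B\subset J$ consider the problem which has only the constraints in $B$. Let $U_B$ be the open set of those $t$ for which it has a non-degenerate solution $y_B(t)$ with active set $B$. This $C^1$ curve depends only on $(\zeta,\xi_B)$. Put $u_j(t)=-G_j(y_B(t),t)/\sigma$.

Take a singular point counted by $N$. Among its multipliers of least $\ell_1$-norm, choose a vertex of the multiplier polyhedron, and let $B$ be its support. This pair is admissible, and the gradients indexed by $B$ are independent. Hence the point is $y_B(t)$. Since it is singular, some $j\notin B$ is active, that is, $u_j(t)=\xi_j$.

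Let $U_{B,j}$ consist of the $t\in U_B$ at which $y_B(t)$ is admissible and satisfies all constraints other than $j$. This set does not depend on $\xi_j$. By the one-dimensional area formula,

$$\mathbb E N\le\sum_B\sum_{j\notin B}\mathbb E\,\#\{t\in U_{B,j}\mid u_j(t)=\xi_j\}=\sum_B\sum_{j\notin B}\mathbb E\int_{U_{B,j}}\varphi(u_j)\,|\dot u_j|\,dt .\tag{7}$$

For $u\in\mathbb R$ put $\delta=(w^{-1}+|u|)^{-1}\le w$. For $x\in(u,u+\delta]$ we have $\varphi(x)\ge e^{-9/8}\varphi(u)$ and $w^{-1}+|x|\ge3/(4\delta)$. Therefore

$$\varphi(u)\le5\,\mathbb E\big[(w^{-1}+|\xi_j|)\,1\{0<\xi_j-u\le w\}\big].$$

Insert this into (7). For fixed $t$, almost surely no constraint outside $B$ vanishes at $y_B(t)$. So a set $B$ contributes only if $\mathcal D_t$ holds and $B$ is the active set of the unique solution. This proves (6).

The area formula on compact subintervals of $U_B$ also shows that $\{t\mid u_j(t)=\xi_j\}$ is almost surely countable. For $i\notin B\cup\{j\}$, this set and the function $u_i$ are independent of $\xi_i$. The last assertion follows by taking for $B$ the support of the multiplier. □

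To control $\dot y$ we use a Gaussian form of the fact that monotone maps have locally bounded variation. As in [15], it rests on Minty's change of variables.

**Proposition 3** *Let $Z$ be a monotone $C^1$ map from an open set $\Omega\subset\mathbb R^k$ to $\mathbb R^k$, and let $\omega$ be standard Gaussian. For $b>0$,*

$$\mathbb E\big[(1+\|\omega\|)\,\|DZ(\omega)\|\,1\{\omega\in\Omega,\ \|Z(\omega)\|\le b\}\big]\le Ckb .$$

*Proof* Put $\varepsilon=1/(b\sqrt k)$. The map $\omega\mapsto x=\omega+\varepsilon Z(\omega)$ is injective. With $A=DZ$ we have $(I+\varepsilon A)^T(I+\varepsilon A)\succeq I+\varepsilon^2A^TA$, so its Jacobian determinant is at least $\varepsilon\|A\|$ in absolute value.

Let $\varphi_k$ be the Gaussian density on $\mathbb R^k$. Where $\|Z\|\le b$ we have $\|x-\omega\|\le k^{-1/2}$, and hence

$$(1+\|\omega\|)\varphi_k(\omega)\le(2+\|x\|)\,e^{\|x\|/\sqrt k}\varphi_k(x).$$

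The integral of the right-hand side over $\mathbb R^k$ is at most $C\sqrt k$. A change of variables gives the bound $C\sqrt k/\varepsilon$. □

The two propositions yield a quantitative counterpart of the genericity theorem of [4] for monotone problems.

**Theorem 1** *In the setting of this section, let $\mathcal T=(0,1)$, $\rho=\sigma\le1$ and $L,R\ge1$. Suppose that for $\|y\|\le R$*

$$\|D_{(y,t)}G_j\|\le1,\qquad\|\partial_t\Psi\|\le L,\qquad\|\partial_t\nabla_yG_j\|\le L .$$

*Then the expected number of singular points having a multiplier with $\|y\|+\|\mu\|_1\le R$ is at most $C(n+s)^{5/2}LR^2/\sigma^2$.*

*Proof* Use (6) with $w=1/2$. The sum there is at most $s(1+\|\dot y\|)$. By (5), the map $Z=-(y,\mu)$ is monotone, and $\|Z\|\le R$ on $\mathcal D_t$. By (4), $\|\dot y\|\le\|DZ\|(2LR+\sqrt s)/\sigma$. Apply Proposition 3 for each $t$. □

## 4. Embeddings for monotone VIP

### 4.1. *The standard embedding and its singular points*

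We return to (1) and make the following assumption.

**(A)** The operator $\Phi\in C^1(\mathbb R^n,\mathbb R^n)$ is monotone. The functions $g_j\in C^2(\mathbb R^n)$ are concave, and $g_j(y_0)\ge0$. On the ball $\|y-y_0\|\le R$ we have $\|\nabla g_j\|\le1$ and $\|\Phi\|\le M$. The noise levels satisfy $0<\sigma\le R$ and $0<\rho\le R^2$.

Apply (2) with $\theta\in\{0,1\}$ to the perturbed data $\Phi+\rho\zeta$ and $g_j+\sigma\xi_j$. After division by $t$, and with $\lambda=(1-t)/t$, the embedded problem has the data

$$\tilde\Psi(y,\lambda)=\Phi(y)+\rho\zeta+\lambda(y-y_0),\qquad\tilde G_j(y,\lambda)=g_j(y)+\sigma\xi_j+\theta\lambda .$$

Section 3 applies with the parameter $\lambda\in(0,\infty)$, and a dot now denotes $d/d\lambda$. Put

$$q(y,\mu)=\|y-y_0\|^2+2\theta\|\mu\|_1,\qquad\Lambda=1+\log\frac{nsR(R^2+M)}{\sigma\rho}.$$

A pair is admissible if $q\le R^2$, and $N_R$ denotes the corresponding number of singular points. The main result is the following.

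**Theorem 2** *Under* (A), *for both values of $\theta$,*

$$\mathbb E N_R\le C\min\Big\{\Lambda^2n,\ \Lambda^6\frac{R^2}{\sigma^2}\Big\}\frac R\sigma .$$

*If the $g_j$ are affine, then*

$$\mathbb E N_R\le C\min\Big\{\Lambda^2\sqrt n,\ \Lambda^4\frac R\sigma\Big\}\frac R\sigma .$$

Only the logarithmic factors can be improved.

**Theorem 3** *There is $c>0$ with the following property. Let $n\ge3$, $0<\sigma\le cR$, $0<\rho\le c\sigma^2n^{-5/2}$ and $d=\min\{n,R^2/\sigma^2\}$. For both values of $\theta$ there are $C^\infty$ instances satisfying* (A), *with $s\le n$ and $M\le R^2$, such that*

(a) *$\mathbb EN_R\ge c\,dR/\sigma$;*

(b) *the constraints are bounds on single variables and $\mathbb EN_R\ge c\sqrt d\,R/\sigma$.*

*In both cases $\Phi$ is the gradient of a strongly convex function.*

For the largest $\rho$ allowed in Theorem 3, these instances have $\Lambda\le C\log(nR/\sigma)$.

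Before proving the theorems we relate $N_R$ to the whole path. Let $(y^i,\mu^i)$ be KKT pairs at $0\le\lambda_1<\lambda_2$, with values $q_1,q_2$. Proposition 1 and the monotonicity of $\Phi$ give, after expanding,

$$(\lambda_1+\lambda_2)\,\|y^1-y^2\|^2\le(\lambda_2-\lambda_1)(q_1-q_2).\tag{8}$$

For $\theta=0$ this is the classical estimate for Tikhonov regularization. It shows that $q$ is non-increasing in $\lambda$, and that $2\lambda\|\dot y\|^2\le-\dot q$ at non-degenerate points. Hence, for every $\omega$,

$$\int_0^\infty1_{\mathcal D_\lambda}\,\lambda\|\dot y\|^2\,d\lambda\le R^2/2 .\tag{9}$$

**Proposition 4** *Assume* (A). *The following holds almost surely on the event that the perturbed problem at $t=1$ has a KKT pair with $q\le R^2$. The solutions form a continuous path on $[0,1]$. Its end point at $t=1$ is non-degenerate, and $N_R$ counts all its singular points with $0<t<1$.*

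*Proof* For $B\subset J$ consider the $C^1$ map

$$(y,\mu_B)\mapsto\Big(\Phi(y)-\sum_{j\in B}\mu_j\nabla g_j(y),\ g_B(y)\Big)$$

between spaces of equal dimension. By Sard's theorem, $-(\rho\zeta,\sigma\xi_B)$ is almost surely a regular value. Its preimage is then countable, so almost surely no constraint outside $B$ is active at any point of it.

Taking for $B$ the support of the given multiplier, we find that the given pair is non-degenerate. It therefore continues to a $C^1$ branch near $\lambda=0$. Linear independence of its active gradients also gives a Slater point.

Consequently, for every $\lambda>0$ the unique solution has multipliers. By (8), all these pairs are admissible and the solution is continuous in $\lambda$. It is the projection of $y_0-(\Phi(y)+\rho\zeta)/\lambda$ onto the feasible set. As $\lambda\to\infty$ it thus tends to the solution at $t=0$, which is $y_0$ if $\theta=1$ and the projection of $y_0$ if $\theta=0$. □

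*Remark 1* Suppose that the perturbed feasible set at $t=1$ lies within distance $D$ of $y_0$, and that all its constraints have slack at least $\gamma>0$ at $y_0$. Then a KKT pair exists. By (3) and monotonicity it satisfies $q\le D^2+2\theta D\|\Phi(y_0)+\rho\zeta\|/\gamma$.

From now on we take $y_0=0$ and $R=1$. This is achieved by dividing $y-y_0$, $g$, $\sigma$, $\lambda$ by $R$, and $\Phi$, $M$, $\rho$, $\mu$ by $R^2$. Neither $N_R$ nor $\Lambda$ changes.

### 4.2. *Nearly active constraints*

Put

$$\kappa=4\sqrt\Lambda,\qquad w=\frac1{12\kappa},\qquad\lambda_-=\frac{\sigma\rho^2}{(n+s)^3},\qquad\lambda_+=\begin{cases}2+\kappa,&\theta=1,\\ s(M+\sqrt n),&\theta=0.\end{cases}$$

Then $|\log\lambda_\pm|\le C\Lambda$. We call an event *rare* if its probability is at most $Cs^{-4}$. For example, the event $\|\xi\|_\infty>\kappa$ is rare.

We shall uncover the variables $\xi_j$ in several rounds.

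**Definition 2** An *exploration* has $r$ rounds and fixed widths $\delta_1,\dots,\delta_r>0$ with $\sum_i\delta_i\le4w$. In round $i$ it chooses thresholds $\tau_{ij}\in[-\infty,\infty)$ as measurable functions of the observations made so far. Every index $j$ which is still hidden and satisfies $\xi_j\le\tau_{ij}$ is then revealed, together with the value $\xi_j$. This revelation is *clean* if $\xi_j\ge\max\{\tau_{ij}-\delta_i,-\kappa\}$. A run is clean if all its revelations are clean.

**Proposition 5** *For every exploration, the probability that its run is clean and reveals at least $k$ indices is at most $2^{-k}$.*

*Proof* Let $\beta_i=(\delta_{i+1}+\dots+\delta_r)/(\delta_1+\dots+\delta_r)$. After round $i$, let $T_j$ be the largest threshold used so far for $j$, with $T_j=-\infty$ at the start. Give $j$ the weight $2$ if it was revealed cleanly, and the weight $0$ if it was revealed otherwise. If it is still hidden, give it the weight

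$$1+\beta_i\frac{F(T_j)}{1-F(T_j)} .$$

Given the observations, the hidden variables are independent, and each is a Gaussian conditioned on $\xi_j>T_j$.

Suppose that round $i$ changes $T_j$ from $T$ to $T'\ge T$. For $x\ge-\kappa$ we have $\varphi(x)\le(\kappa+1)F(x)$. Hence the values of $\xi_j$ that lead to a clean revelation in this round have Gaussian measure at most

$$\delta_i(\kappa+1)F(T')\le\tfrac12(\beta_{i-1}-\beta_i)F(T'),$$

where we used $8w(\kappa+1)\le1$. So the conditional expectation of the new weight is at most

$$\frac{1-F(T')+\beta_iF(T')+(\beta_{i-1}-\beta_i)F(T')}{1-F(T)}\le\frac{1-(1-\beta_{i-1})F(T)}{1-F(T)} .$$

The right-hand side is the old weight. By conditional independence, the product of all weights is a non-negative supermartingale. It starts at $1$, and it ends at $2^k$ if the run is clean and reveals $k$ indices. Markov's inequality completes the proof. □

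For the rest of this subsection fix $\lambda\in[\lambda_-,\lambda_+]$ and omit it from the notation. Explorations may depend on $\zeta$, which is independent of $\xi$.

To *probe* a point $z$ with tolerances $(a,b)$ means to perform the round which reveals the hidden indices with $\tilde G_j(z)\le b$, with width $(a+b)/\sigma$. If $\|\xi\|_\infty\le\kappa$ and $\tilde G_j(z)\ge-a$ for all $j$, this round is clean.

The next proof uses the idea of sample compression [17]. Adding constraints in rounds is reminiscent of Clarkson's algorithm [18], and each round runs an averaged forward-backward iteration as in [19].

**Proposition 6** *Let $K=\min\{n\Lambda,\Lambda^5/\sigma^2\}$. Outside a rare event, $\mathcal D_\lambda$ implies $|J_0\cup J_w|\le CK$.*

*Proof* Assume $\mathcal D_\lambda$ and $\|\xi\|_\infty\le\kappa$, and let $(y,\mu)$ be the KKT pair. We construct a family of at most $e^H$ explorations, not depending on $\xi$, such that outside a rare event one of them is clean and reveals $J_0\cup J_w$. Proposition 5 and a union bound then give $|J_0\cup J_w|\le C(H+\Lambda)$ outside a rare event.

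Suppose that $\|z\|\le1$ and $\|z-y\|\le\sigma w$. Since the constraints are 1-Lipschitz on the unit ball, probing $z$ with tolerances $(\sigma w,2\sigma w)$ is clean and leaves no index of $J_0\cup J_w$ hidden. We call this a *final probe*. Its width is $3w$.

*The bound $n\Lambda$.* Take the final probes at the points of a $\sigma w$-net of the unit ball. Then $H\le n\log(3/(\sigma w))\le Cn\Lambda$.

*A rough bound on the multipliers.* Let $\gamma=\max_{\|z\|\le1}\min_j\tilde G_j(z)$, which is non-negative on $\mathcal D_\lambda$. If $\bar\xi$ is the mean of the $\xi_j$, then $\gamma-\sigma\bar\xi$ is independent of $\bar\xi$, and $\bar\xi$ has density at most $\sqrt s$. So the event $0\le\gamma\le\sigma s^{-5}$ is rare. The event $\|\zeta\|>s^2\sqrt n$ is rare as well. By (3),

$$\gamma\|\mu\|_1\le2(M+\|\zeta\|+\lambda).$$

Outside a rare event we therefore have $2\|\mu\|_1\le m_1$, where $m_1=e^{C\Lambda}$ is deterministic.

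*The explorations for the bound $\Lambda^5/\sigma^2$.* Let $r$ be the least positive integer with $2^{-r}m_1\le\lambda\sigma w$. Then $r\le C\Lambda$. Put

$$m_i=2^{1-i}m_1,\qquad\eta=\frac{\sigma w}{6r},\qquad k=\lceil7/\eta^2\rceil,\qquad\tilde G_0\equiv0 .$$

An exploration is specified by a list of $k$ indices from $J\cup\{0\}$ for each round $i<r$. At the start of round $i$, let $S$ be the set of revealed indices. The set

$$Y_S=\{z\mid\|z\|\le1,\ \tilde G_j(z)\ge0,\ j\in S\}$$

is known. If it is empty, nothing more is revealed.

Let $i<r$, and let $j_1,\dots,j_k$ be the list for this round. Put $z_0=0$, and for $l=1,\dots,k$ let $z_l$ solve the VIP on $Y_S$ with the operator

$$z\mapsto\frac1{\sqrt k}\Big(\frac{\tilde\Psi(z)}{m_i}-\nabla\tilde G_{j_l}(z_{l-1})\Big)+z-z_{l-1}.\tag{10}$$

Then probe $\bar z=(z_1+\dots+z_k)/k$ with tolerances $(2\eta,4\eta)$. In round $r$, perform a final probe at the solution $\hat z$ of the VIP on $Y_S$ with operator $\tilde\Psi$.

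The gradients in (10) do not involve $\xi$, so no hidden variable is used. The total width is at most $4w$. The number of explorations is at most $(s+1)^{kr}$, which gives $H\le C\Lambda^5/\sigma^2$.

*One of these explorations succeeds.* The function $p(z)=-\min_{j\in J\cup\{0\}}\tilde G_j(z)$ is non-negative, convex and 1-Lipschitz on the unit ball, and $p(y)=0$. Choose the lists successively so that $j_l$ attains this minimum at $z_{l-1}$. We claim that at the start of round $i$

$$\sum_{j\notin S}\mu_j\le m_i/2 .\tag{11}$$

This is true for $i=1$. Assume it for some $i<r$, and put $b_l=\|z_l-z_{l-1}\|$. Since $-\nabla\tilde G_{j_l}(z_{l-1})$ is a subgradient of $p$ at $z_{l-1}$,

$$-\nabla\tilde G_{j_l}(z_{l-1})^T(z_l-y)\ge p(z_{l-1})-b_l\ge p(z_l)-2b_l .$$

Test the VIP (10) with $y\in Y_S$ and use the monotonicity of $\tilde\Psi$. This gives

$$\frac1{\sqrt k}\Big(\frac{\tilde\Psi(y)^T(z_l-y)}{m_i}+p(z_l)\Big)\le\frac{\|z_{l-1}-y\|^2-\|z_l-y\|^2}2+\frac{2b_l}{\sqrt k}-\frac{b_l^2}2 .$$

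The last two terms together are at most $2/k$. Summing over $l$ and using convexity, we obtain

$$\frac{\tilde\Psi(y)^T(\bar z-y)}{m_i}+p(\bar z)\le\frac5{2\sqrt k}\le\eta .$$

By (3), $\bar z\in Y_S$ and (11), it follows that

$$\frac1{m_i}\sum_{j\notin S}\mu_j\max\{\tilde G_j(\bar z),0\}+\frac{p(\bar z)}2\le\eta .$$

Thus $p(\bar z)\le2\eta$, and the round is clean. The indices that remain hidden have $\tilde G_j(\bar z)>4\eta$, so their multipliers sum to at most $m_i/4$. This proves (11) for $i+1$.

In the last round, strong monotonicity, (3) and (11) give

$$\lambda\|\hat z-y\|^2\le-\tilde\Psi(y)^T(\hat z-y)\le-\sum_{j\notin S}\mu_j\tilde G_j(\hat z)\le2^{-r}m_1\|\hat z-y\| .$$

Hence $\|\hat z-y\|\le\sigma w$, as the final probe requires. □

For affine constraints, only few nearly active constraints can vary quickly along the path. Put

$$a_j=(\nabla g_j(y),1),\qquad v=(\dot y,\theta).$$

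Then $\|a_j\|^2\le2$, and $a_j^Tv$ is the derivative of $\tilde G_j$ along the path. It vanishes for $j\in J_0$.

**Proposition 7** *Let the $g_j$ be affine. Outside a rare event, $\mathcal D_\lambda$ implies*

$$\sum_{j\in J_w}|a_j^Tv|\le C\sqrt{\Lambda K}\,\|v\| .$$

*Proof* Fix $T\subset J$, and condition on $\zeta$ and on the $\xi_j$ with $j\notin T$. The problem without the constraints in $T$ has at most one solution $z$. If $\mathcal D_\lambda$ holds and $T\cap J_0=\emptyset$, then $z$ exists and equals $y$. Probe $z$ with tolerances $(0,\sigma w)$, using only the indices in $T$. Proposition 5 gives

$$\mathbb P\big(\mathcal D_\lambda,\ \|\xi\|_\infty\le\kappa,\ T\cap J_0=\emptyset,\ |T\cap J_w|\ge k\big)\le2^{-k}.\tag{12}$$

We now use the perceptron covering argument (cf. [20]). We may normalize $\|v\|=1$. Let $0<\delta\le1$ and start from $v'=0$. As long as $|a_j^T(v-v')|>\delta$ for some $j$, add $\pm\delta a_j/2$ to $v'$, with the sign of $a_j^T(v-v')$. Each step lowers $\|v-v'\|^2$ by at least $\delta^2/2$. Since the $a_j$ are constant, the final $v'$ lies in a fixed set of at most $(2s+1)^{2/\delta^2}$ vectors.

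The set $T=\{j\mid|a_j^Tv'|>\delta\}$ is disjoint from $J_0$ and contains every $j$ with $|a_j^Tv|>2\delta$. Apply (12) to all these sets, for $\delta=1,\frac12,\frac14,\dots$ and $k=C\Lambda/\delta^2$. The probabilities sum to at most $s^{-4}$. Outside a rare event we therefore have

$$\#\{j\in J_w\mid|a_j^Tv|>x\}\le C\Lambda/x^2\qquad\forall x>0 .$$

Together with Proposition 6, this bounds the sum by $C\int_0^\infty\min\{K,\Lambda/x^2\}\,dx\le C\sqrt{\Lambda K}$. □

### 4.3. *Proof of Theorem 2*

Put $W=K$ in general and $W=\sqrt{\Lambda K}$ in the affine case. It suffices to show that $\mathbb EN_1\le C\Lambda W/\sigma$. With $\Xi=12\kappa+\|\xi\|_\infty$, Proposition 2 reads

$$\mathbb EN_1\le\frac5\sigma\int_0^\infty I(\lambda)\,d\lambda,\qquad I(\lambda)=\mathbb E\Big[1_{\mathcal D_\lambda}\,\Xi\sum_{j\in J_w}|a_j^Tv|\Big].$$

The sum is always at most $\sqrt2\,s\|v\|$, and $\mathbb E\,\Xi^4\le C\kappa^4$. We split the integral into three ranges.

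*The range $\lambda_-\le\lambda\le\lambda_+$.* By Propositions 6 and 7, the sum is at most $CW\|v\|$ outside a rare event $\mathcal B$. Moreover,

$$\mathbb E[\Xi^2s^21_{\mathcal B}]\le s^2(\mathbb E\,\Xi^4)^{1/2}\,\mathbb P(\mathcal B)^{1/2}\le C\kappa^2.$$

The Cauchy–Schwarz inequality gives

$$I(\lambda)\le C\kappa W\Big(\theta+\big(\mathbb E[1_{\mathcal D_\lambda}\|\dot y\|^2]\big)^{1/2}\Big).$$

By (9) and the Cauchy–Schwarz inequality in $\lambda$,

$$\int_{\lambda_-}^{\lambda_+}I\,d\lambda\le C\kappa W\Big(\theta\lambda_++\sqrt{\log(\lambda_+/\lambda_-)}\Big)\le C\Lambda W .$$

*The range $\lambda<\lambda_-$.* For $\theta=1$ take $Z=-(\rho y,\sigma\mu)$ as a function of $\omega$. For $\theta=0$ fix $\xi$ and take $Z=-\rho y$ as a function of $\zeta$. In both cases $Z$ is monotone by (5), and $\|Z\|\le2$ on $\mathcal D_\lambda$. By (4),

$$\|\dot y\|\le\frac{\|DZ\|}\rho\Big(\frac1\rho+\frac{\theta\sqrt s}\sigma\Big).$$

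Proposition 3 gives $I(\lambda)\le C\kappa s^{3/2}(n+s)/(\sigma\rho^2)\le C\kappa/\lambda_-$. So this range contributes at most $C\kappa$.

*The range $\lambda>\lambda_+$.* Let $\theta=0$. Then $\dot y$ is orthogonal to the active gradients, so (8) and the KKT equation yield

$$\lambda^2\|\dot y\|^2\le-\lambda y^T\dot y=(\Phi(y)+\rho\zeta)^T\dot y .$$

Hence $I(\lambda)\le C\kappa s(M+\sqrt n)/\lambda^2$, and the contribution is at most $C\kappa$.

Let $\theta=1$. Since $g_j\ge-1$ on the unit ball, $J_w$ is empty unless $\lambda\le2+\|\xi\|_\infty$. In the present range this requires $\|\xi\|_\infty>\kappa$. We use $\|v\|\le2+\lambda\|\dot y\|^2$ and (9), and integrate in $\lambda$ first. The contribution is at most

$$Cs\,\mathbb E\big[\|\xi\|_\infty^2\,1\{\|\xi\|_\infty>\kappa\}\big]\le C .$$

Adding the three ranges proves the theorem. □

### 4.4. *Proof of Theorem 3*

*The instances.* Let $c_0>0$ be a small constant, and put $s=\min\{n-2,\lfloor c_0^2/\sigma^2\rfloor\}$. For $\sigma\le c_0$ we have $s\ge cd$ and $\sigma\sqrt s\le c_0$. Choose

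$$k=1,\ \ \eta=\sigma/s\quad\text{in case (a)},\qquad k=s,\ \ \eta=\sigma\quad\text{in case (b)} .$$

Put $\varepsilon=\eta/100$ and write $y=(x,u,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^{n-1-k}$.

Fix a smooth function $\chi$ which is the identity on $[-1,1]$ and satisfies $|\chi|\le2$, $|\chi'|\le1$ and $|\chi''|\le2$. Let $\Phi=\varepsilon\nabla f$, where

$$f(y)=\frac{(x-\frac12)^2+\|u\|^2+\|z\|^2}2-\frac{\eta^2}{10}\,P(x)\sum_{i=1}^k\chi(u_i/\eta),\qquad P(x)=\sin\frac x{\eta\sqrt k}.$$

The Hessian of the last term has norm at most $3/10$. So $f$ is strongly convex, and $\|\Phi\|\le1$ on the unit ball.

In case (b) let $g_j=-u_j$. In case (a) let $g_j=-h(u_1,z_j)$. Here $h$ is a smooth convex function, obtained by mollifying

$$\max\{(u_1+z_j)/2,\ z_j/4-\eta\},$$

which agrees with this maximum wherever the two terms differ by at least $\eta/4$. Assumption (A) holds in both cases.

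*Events of sufficient probability.* Let $\mathcal E_j$ be the event that

$$|\sigma\xi_j|\le\eta/200,\qquad\|\xi\|^2\le C_1s,\qquad\|\zeta\|\le2\sqrt n,$$

and, in case (a), also $|\sigma\xi_i|>10\eta$ for all $i\ne j$.

The last condition has probability $\mathbb P(|\xi_1|>10/s)^{s-1}\ge c$. Given the conditions on the individual $\xi_i$, their second moments are bounded by an absolute constant. By Markov's inequality, a suitable absolute constant $C_1$ gives

$$\mathbb P(\mathcal E_j)\ge c\eta/\sigma .\tag{13}$$

On $\mathcal E_j$ the vector $\nu=\rho\zeta/\varepsilon$ has norm at most $\eta/100$, by the assumption on $\rho$.

*The path without constraint $j$.* Assume $\mathcal E_j$, delete constraint $j$, and let $y^j(\lambda)$ be the solution for $0<\lambda\le\varepsilon$. Since $\Phi$ is strongly monotone and there is a Slater point, KKT pairs exist for all $\lambda\ge0$. By (8), $y^j$ is continuous. Put $\ell=1+\lambda/\varepsilon\in(1,2]$.

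Call a variable *free* if the constraints contribute nothing to its KKT equation. The variable $x$ is free, and its equation gives

$$|\ell x-\tfrac12|\le\eta\sqrt k/5+\eta/100\le c_0 .$$

For small $c_0$ the values of $x$ therefore cover $[0.3,0.45]$. Hence there are at least $c/(\eta\sqrt k)$ disjoint open subintervals of $(0,\varepsilon)$ with $P(x)=1$ at one end and $P(x)=-1$ at the other.

The equation of a free $u_i$ implies $|u_i|\le0.11\eta$, so that $\chi'(u_i/\eta)=1$. Thus free variables satisfy

$$\ell u_i=\eta P(x)/10-\nu_{u_i},\qquad\ell z_i=-\nu_{z_i}.\tag{14}$$

In case (b) the variable $u_j$ is free. In case (a) we can write down the solution. For each $i$ with $\sigma\xi_i<-10\eta$ set

$$z_i=4(\sigma\xi_i+\theta\lambda+\eta)<-35\eta,$$

and give all other variables their values in the unconstrained solution. Near this point, such a constraint $i$ is given by the second term of the maximum. It is active, it does not involve $u_1$, and its multiplier $-4\varepsilon(\ell z_i+\nu_{z_i})$ is positive. The constraints with $\sigma\xi_i>10\eta$ are inactive. So this point is $y^j(\lambda)$. The variables $u_1$ and $z_j$ are free, and $g_j(y^j)=-(u_1+z_j)/2$.

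*Counting.* In both cases, (14) shows that $g_j(y^j)\le-\eta/50$ when $P(x)=1$, and $g_j(y^j)\ge\eta/50$ when $P(x)=-1$. Since $|\sigma\xi_j+\theta\lambda|\le3\eta/200$, the function $\tilde G_j(y^j(\lambda),\lambda)$ has a zero in each of the above intervals. At such a zero, $y^j$ solves the full problem, and constraint $j$ is active with multiplier zero. The point is therefore singular.

At these points every variable which is not free belongs to an active constraint $i$ and has absolute value at most $C\sigma(1+|\xi_i|)$. The corresponding multiplier is at most $C\varepsilon\sigma(1+|\xi_i|)$. Hence

$$q\le(\tfrac12+c_0)^2+C\sigma^2s\le1$$

for small $c_0$, and the points are admissible.

In case (a) the events $\mathcal E_j$ are disjoint. In case (b) the points obtained for different $j$ are almost surely distinct, by the last assertion of Proposition 2. With (13) we conclude that

$$\mathbb EN_1\ge s\cdot\frac{c\eta}\sigma\cdot\frac c{\eta\sqrt k}\ge\frac{c\,s}{\sigma\sqrt k}.$$

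This is at least $cd/\sigma$ in case (a), and at least $c\sqrt d/\sigma$ in case (b). □

## 5. Conclusions

For monotone operators and concave constraints, the good behaviour of the standard embedding expected in [1] holds in a quantitative form. Suppose that the randomly shifted problem has a KKT pair with $\|y-y_0\|^2+2\theta\|\mu\|_1\le R^2$. Then the path almost surely reaches $t=1$ at a non-degenerate solution, and Theorem 2 bounds the expected number of singular points on the way. The order of this bound in $n$ and $R/\sigma$ is exact up to logarithms. Curved constraints cost a factor $\sqrt d$ compared with affine ones.

The results count singular points. They do not count the predictor and corrector steps between them, which would require bounds on higher derivatives of the data. The powers of $\Lambda$ have not been optimized, and the sharp bounds have not been established for the penalty embedding of [1]. Finally, our lower bounds use non-linear operators, so a better dependence on $\sigma$ may hold for linear programs, as it does for the simplex method [10].
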